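\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ee}{\mathrm e}

\title{High-Dimensional Decoupling of Pre-Training and LoRA Fine-Tuning\\ at Every Sub-Extensive Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duranthon, Boncoraglio and Zdeborov\'a predicted the performance of rank-one LoRA in a $D$-dimensional attention model, for $\Theta(D)$ fine-tuning samples and under replicon stability conditions. Their theory rests on the claim that the pre-trained layer enters fine-tuning as independent noise. We prove this claim with no stability condition, even when fine-tuning reuses pre-training sequences. We keep only their assumption that the pre-trained weights have a spread spectrum. For softmax attention the claim holds for every adapter rank $r=o(D)$ and every sample size $N'$ from order $rD$ up to the whole pre-training set. It fails at ranks proportional to $D$. When $N'\gg rD$ it determines the fine-tuning problem without replicas. For a linear activation we also obtain an exact two-term learning curve. Its second term is a floor that the effective noise does not predict, and which takes over at $N'\asymp D^2$.
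\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \cite{hu} freezes a pre-trained network and learns a low-rank correction to its weights. A statistical theory of LoRA has to say what the frozen weights do to this second learning problem. These weights come from a high-dimensional and often non-convex optimization, and they may have been fitted on the very inputs that are used for adaptation.

Duranthon, Boncoraglio and Zdeborov\'a \cite{DBZ} gave a sharp answer for an attention layer that is pre-trained on $N=\Theta(D^2)$ sequences and then receives a rank-one update from $N'=\Theta(D)$ sequences. Their characterization has two steps. The first is a \emph{decoupling}: the frozen pre-activations are treated as side information, independent of everything the adapter sees. They follow their test law on new sequences and their train law on reused ones. The second step solves the decoupled problem with the replica formula of \cite{cui}, under a replicon condition. Neither step is proved. The decoupling, which is what joins the two stages, is supported by a covariance computation for a fresh sequence and a fixed adapter. For reused sequences it is asserted.

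Here we prove the decoupling, extend it to growing ranks and sample sizes, and locate where it ends.

\paragraph{Contributions.}
\begin{enumerate}
\item On the pre-training set itself, the frozen pre-activations are asymptotically independent of the pre-activations of all adapters of rank $o(D)$ simultaneously (Result~\ref{res:indep}). This holds for every near-minimizer of the non-convex pre-training loss with a spread spectrum, whether or not replica symmetry is broken.
\item Fine-tuning has the same optimum as the decoupled problem, under any penalty or constraint (Result~\ref{res:red}). For softmax this covers all $r=o(D)$ and $N'\gtrsim rD$, tied or untied adapters, and any proportional pre-training width. The rank condition is sharp (Result~\ref{res:sharp}).
\item For $N'\gg rD$ the limit is explicit (Result~\ref{res:order}). For linear activation and rank one we find the reconstruction error with its exact constants, up to and beyond $N'\asymp D^2$ (Result~\ref{res:curve}).
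\end{enumerate}
We do not prove the replica formula for the decoupled problem at $N'\asymp D$. In that regime we prove the first of the two steps of \cite{DBZ}, not the second.

\paragraph{Further related work.}
The pre-training model is that of \cite{bon}. The Gaussian limit of its pre-activations on fresh data is proved in \cite{xu}, and a conditional Gaussian equivalence for random features at quadratic scaling in \cite{wen}. These works do not involve features fitted on the same samples. The dynamics of LoRA are studied in \cite{nwe,mar}, and a pre-training term in the downstream risk appears in the two-stage M-estimation theory of \cite{tin}. Exact results for non-convex proportional problems with one scalar index per sample include \cite{vil,triv,oai}; see also \cite{CM}.

We borrow two ideas. Comparing soft minima through a polynomial approximation comes from Montanari and Saeed \cite{MS}. Bounding near-optimal sets by slightly rotating the disorder comes from Chatterjee, Dembo and Ding \cite{CDD}, who treat Gaussian fields; see also \cite{ota}, and \cite{eldan} for the Gaussian width of a set of gradients. The new ingredient is an entropy bound for the non-convex pre-training problem, combined with a compression argument that turns it into independence on the train set.

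\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm of vectors and of $T\times T$ matrices, and $\|\cdot\|_F$, $\|\cdot\|_\op$ for norms of large matrices. The traceless part of $H\in\R^{D\times D}$ is $H^\circ$, and $c_T=T(T+1)$. Constants $c,C$ do not depend on $D$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{A two-stage model with adapters of growing rank}

\textbf{Model architecture:} for a sequence $X\in\R^{T\times D}$ and a matrix $A\in\R^{D\times D}$, let
\[
Z_X(A)=XAX^\top-(\tr A)I_T .
\]
With frozen weights $B$ and adapter $A$, the layer outputs $\sigma(Z_X(B+A))X$. The activation $\sigma$ is the row-wise softmax or the linear map $z\mapsto z/T$. The model of \cite{DBZ} has $B=WW^\top/(D\sqrt P)$ with $W\in\R^{D\times P}$, and $A=ww^\top/D$. We center with the population mean, as in their Appendix A.2. For a fixed large $K$, our adapters range over
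\[
\mathcal A_r=\{A\in\R^{D\times D}:\ \rank A\le r,\ \|A\|_F\le K\}.
\]

\textbf{Probabilistic model for the data:} $X$ has i.i.d.\ standard Gaussian entries. The noise $\xi$ is symmetric, with independent entries $\xi_{ab}\sim\mathcal N(0,(1+\delta_{ab})\Delta/2)$ for $a\le b$, where $\Delta\ge0$. Put $z^*=Z_X(B^*)+\xi$. The pre-training label is $\sigma(z^*)X$. The fine-tuning label is $\sigma(z^*+Z_X(A^*))X$, with $A^*\in\mathcal A_r$. In \cite{DBZ}, $B^*=W^*W^{*\top}/(D\sqrt{P_0})$ and $A^*=w^*w^{*\top}/D$ have Gaussian factors, with $P_0/D\to\kappa_0>0$. We condition on $B^*$.

The pre-training set $\mathcal S$ consists of $N$ independent pairs $(X_\mu,\xi_\mu)$. The fine-tuning set consists of $N'$ fresh pairs if $\ee=0$. If $\ee=1$ it is a uniformly random $N'$-subset of $\mathcal S$, drawn independently of everything else.

\textbf{Pre-training:} write $Z_\mu=Z_{X_\mu}$ and $\ell(z,z^*)=|\sigma(z)-\sigma(z^*)|^2$. The objective with weight decay $\lambda\|W\|_F^2$, $\lambda>0$, divided by $N$, is
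\[
F(B)=\frac1N\sum_{\mu=1}^N\ell(Z_\mu(B),z^*_\mu)+\lambda_D\,\tau(B),\qquad \tau(B)=\frac{\tr B}{\sqrt D},\qquad \lambda_D=\frac{\lambda D^{3/2}P^{1/2}}N .
\]
Let $\hat B$ be the pre-trained matrix. The \emph{frozen field} of a sample is $\zeta=(z^*,z)$, with $z=Z_X(\hat B)$.

\textbf{LoRA fine-tuning:} we minimize $\mathcal L'+p$ over $\mathcal A_r$, where
\begin{equation}\label{eq:ft}
\mathcal L'(A)=\frac1{N'}\sum_{\mu=1}^{N'}\Lambda\big(\zeta'_\mu,Z_{X'_\mu}(A^*),Z_{X'_\mu}(A)\big),\qquad \Lambda(\zeta,a^*,a)=\ell(z+a,z^*+a^*).
\end{equation}
The penalty $p:\mathcal A_r\to[0,\infty]$ is lower semicontinuous and not identically infinite. It may depend on $D$ and on $\mathcal F=(\mathcal S,\hat B,A^*)$. The case of \cite{DBZ} is $r=1$ and $p(ww^\top/D)=\lambda'|w|^2/N'$, with $p=\infty$ on other matrices. When $N'\asymp D$ and $\lambda'>0$, comparison with $w=0$ shows that the bound $K$ is inactive.

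\textbf{Asymptotic limit:} $D\to\infty$ with $T$ fixed, $N/D^2\to\alpha>0$ and $P/D\to\kappa>0$. For linear $\sigma$ we take $P\ge D$. The size $N'$ is polynomially bounded in $D$. For a sequence $\varepsilon=\varepsilon_D\ge D^{-1/2}$, set
\[
\mathcal B=\{B\succeq0:\ \rank B\le P,\ \|B\|_F\le K,\ \|B\|_\op\le\varepsilon\},\qquad \mathcal N_\delta=\{B\in\mathcal B:\ F(B)\le\min_{\mathcal B}F+\delta\}.
\]

\begin{assumption}[Spread spectrum]\label{ass}
We have $r\varepsilon^2\to0$, $\|B^*\|_F\le K$ and $\|B^*\|_\op\le\varepsilon$. For some deterministic $\delta\to0$, w.h.p.\ $\hat B\in\mathcal N_\delta$.
\end{assumption}

\textbf{Comments and limitations:} Assumption~\ref{ass} is in force throughout, except in Result~\ref{res:sharp}. The Gaussian target satisfies it with $\varepsilon=CD^{-1/2}$, and $\hat B$ satisfies it by construction if pre-training is run over $\mathcal B$. For unconstrained pre-training it is a hypothesis. Appendix A.4 of \cite{DBZ} takes $\|\hat B\|_F=O(1)$ and $\|\hat B\|_\op=O(D^{-1/2})$, which gives the assumption for every $r=o(D)$. At fixed rank we only need $\|\hat B\|_\op\to0$. This is necessary for the Gaussian test law of \cite{DBZ}, since the fourth cumulant of $z_{11}$ is $48\tr\hat B^4$.

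Our losses are written on attention matrices. Because $\max_\mu\|X_\mu X_\mu^\top/D-I_T\|_\op\to0$, the sequence-to-sequence losses differ from them by a uniform factor $1+o(1)$. The softmax statements therefore hold for those losses too.

\section{Asymptotic characterization of the adapter}

All Results below are theorems. They are proved in Appendices~\ref{app:main} and~\ref{app:curve}.

\textbf{Order parameters:} let $Q_0=\|B^*\|_F^2$, $Q=\|\hat B\|_F^2$ and $M=\langle\hat B,B^*\rangle$. The law $\mathcal Q$ on pairs of symmetric matrices has independent entries
\[
(z^*_{ab},z_{ab})\sim\mathcal N\Big(0,(1+\delta_{ab})\big(\begin{smallmatrix}Q_0+\Delta/2&M\\M&Q\end{smallmatrix}\big)\Big),\qquad a\le b .
\]
At rank one we also use $q=|\hat w|^2/D$, $m=\hat w^\top w^*/D$ and the overlap $o_w=|\hat w^\top w^*|/(|\hat w||w^*|)$.

\subsection{Independence of the frozen and adapted pre-activations}

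Given $\mathcal F$, we compare two ways of drawing a pair $(\zeta,X)$. In the \emph{true} one, $\zeta$ is the frozen field of $X$. We write $\E_0$ when the sample is fresh, and $\E_1$ when it is uniform in $\mathcal S$. In the \emph{decoupled} one, written $\bar\E_\ee$, $X$ is a fresh Gaussian sequence and $\zeta$ is drawn independently from
\[
\nu_0=\mathcal Q,\qquad\text{or}\qquad \nu_1=\frac1N\sum_{\mu=1}^N\delta_{\zeta_\mu}.
\]

\begin{result}[Test and train samples]\label{res:indep}
For both activations, for $\ee\in\{0,1\}$, every fixed $k$ and every bounded Lipschitz function $f$,
\[
\sup_{A_1,\dots,A_k\in\mathcal A_r}\Big|(\E_\ee-\bar\E_\ee)\,f\big(\zeta,Z_X(A_1),\dots,Z_X(A_k)\big)\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{result}

The difficult case is $\ee=1$. The matrix $\hat B$ has order $D^2$ parameters, enough to make its train pre-activations correlate with a chosen projection of the inputs. We show that approximate optimality forbids this. The near-minimizers of $F$ produce only $e^{o(N)}$ essentially different train fields. Deleting $o(D)$ input directions barely changes this list, and so short a list cannot correlate with the deleted coordinates.

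\subsection{Determination of the fine-tuning optimum}

Let $\bar{\mathcal L}'$ be defined by \eqref{eq:ft} with $N'$ independent decoupled pairs. At rank one, this is the sequence multi-index model with side information that \cite{DBZ} takes as its starting point.

\begin{result}[Reduction of fine-tuning]\label{res:red}
Let $\ee\in\{0,1\}$ and suppose that either
\begin{itemize}
\item[(a)] $\sigma$ is the softmax and $\liminf N'/(rD)>0$; or
\item[(b)] $\sigma$ is linear, $r$ is fixed, $N'\asymp D$, and w.h.p.\ $\hat B$ minimizes $F$ over $\mathcal B$.
\end{itemize}
Then, for every sequence of penalties $p$,
\begin{equation}\label{eq:red}
\min_{\mathcal A_r}(\mathcal L'+p)-\min_{\mathcal A_r}(\bar{\mathcal L}'+p)\longrightarrow0\quad\text{in probability.}
\end{equation}
In case (a), $\Lambda$ may be replaced by any bounded Lipschitz function. In both cases the test error $\mathcal E'(A)=\E_0\Lambda$ equals $\bar\E_0\Lambda+o_P(1)$, uniformly on $\mathcal A_r$.
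\end{result}

The freedom in $p$ transfers order parameters. Let $\mathcal C\subset\mathcal A_r$ be open and determined by $\mathcal F$, for instance a window in $(|m|,q)$. Suppose that w.h.p.\ excluding $\mathcal C$ raises the decoupled minimum by a fixed $c>0$. Applying \eqref{eq:red} to $p$ and to $p+\infty\cdot\mathbf 1_{\mathcal C}$ shows that w.h.p.\ every true minimizer lies in $\mathcal C$.

\begin{result}[Order parameters without replicas]\label{res:order}
Let $\sigma$ be the softmax and $N'/(rD)\to\infty$. Then $\sup_{\mathcal A_r}|\mathcal L'-\bar\E_\ee\Lambda|\to0$ in probability. In particular, take the rank-one model of \cite{DBZ}. Suppose that $\lambda'D/N'\to\bar\lambda\ge0$ and that $\nu_\ee\to\nu$ weakly in probability. Then the distance from $(m,q)$ to the set of minimizers of
\[
\phi(m,q)=\E\,\big|\sigma(z+\chi\chi^\top-qI_T)-\sigma(z^*+\chi^*\chi^{*\top}-I_T)\big|^2+\bar\lambda q,\qquad m^2\le q\le K,
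\]
tends to zero in probability. Here $(z^*,z)\sim\nu$ and, independently, the $T$ pairs $(\chi_a^*,\chi_a)$ are i.i.d.\ $\mathcal N\big(0,\big(\begin{smallmatrix}1&m\\m&q\end{smallmatrix}\big)\big)$.
\end{result}

For reused sequences, pre-training thus enters only through the empirical law $\nu_1$. Where the replica prediction for pre-training is correct, $\nu_1$ converges to the law $\mathcal R$ of \cite{DBZ}. Our results do not need it to be correct.

\section{Consequences and applications}

\subsection{Adapters of extensive rank}

\begin{result}[The rank condition is sharp]\label{res:sharp}
Let $B^*$ be the Gaussian target and $r\ge\rho D$ for a fixed $\rho\in(0,1)$. For both values of $\ee$ and any $\hat B$, the supremum in Result~\ref{res:indep} stays above a positive constant w.h.p., for $f(\zeta,a)=\sin z^*_{11}\,\sin a_{11}$. If $N'\to\infty$, then \eqref{eq:red} fails for this loss and a suitable penalty.
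\end{result}

The linear activation shows what the failure means. Let
\[
\Delta_0=\frac\Delta2+Q_0-2M+Q
\]
be the effective noise of \cite{DBZ}. Decoupling predicts $\mathcal E'\ge\frac{T+1}T\Delta_0$ for every adapter. For symmetric $A-A^*$, the exact value is
\[
\mathcal E'(A)=\frac{T+1}T\Big(\frac\Delta2+\|A-A^*+\hat B-B^*\|_F^2\Big).
\]
Adding to $A^*$ the $\lceil\rho D\rceil$ leading eigencomponents of the positive part $(B^*-\hat B)_+$ gives an error of at most $\frac{T+1}T(\Delta_0-\rho\|(B^*-\hat B)_+\|_F^2)$. An adapter of extensive rank can therefore repair pre-training errors, which act on a lower-rank adapter as noise.

\subsection{Large fine-tuning sets: a floor beyond the effective noise}

Let $h_\mu=z_\mu-z^*_\mu$ be the pre-training residuals, and define
\[
\Theta_0=\|(\hat B-B^*)^\circ\|_F^2,\qquad \Delta_1=\frac1{c_TN}\sum_{\mu=1}^N|h_\mu|^2,\qquad \Theta_1=\Big\|\frac1{c_TN}\sum_{\mu=1}^N(X_\mu^\top h_\mu X_\mu)^\circ\Big\|_F^2 .
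\]

\begin{result}[Exact learning curve]\label{res:curve}
Let $\sigma$ be linear and $r=1$, and suppose that w.h.p.\ $\hat B$ minimizes $F$ over $\mathcal B$. Let $w^*\sim\mathcal N(0,I_D)$ be independent of $\hat B$ and of all sequences and noises. Fix $\lambda'\ge0$, and let $\hat w$ be any global minimizer over $\R^D$ of $\mathcal L'(ww^\top/D)+\lambda'|w|^2/N'$. If $N'/(D\log^3D)\to\infty$, then for $\ee\in\{0,1\}$,
\begin{equation}\label{eq:curve}
1-o_w^2=\frac{\Delta_\ee}{T(T+1)}\,\frac D{N'}\Big(1-\ee\,\frac{N'}N\Big)+\frac{\Theta_\ee}D+o_P\Big(\frac D{N'}+\frac1D\Big).
\end{equation}
\end{result}

For $N'=o(D^2)$ the second term is negligible, and the single number $\Delta_\ee$ governs the reconstruction error. At $N'\asymp D^2$ a second number is needed. With fresh sequences, label noise averages out as $N'$ grows but the pre-training error does not. The reconstruction error then saturates at $\Theta_0/D$.

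\subsection{Reused sequences}

For $\ee=1$, the effective noise $\Delta_1$ is $T/(T+1)$ times the pre-training train loss. Up to a constant factor, $\Theta_1$ is the squared norm of the traceless gradient of that loss at $\hat B$. Both can be measured without knowing the target. If pre-training nearly interpolates its data, both are small even when its test error is large. This gives a rigorous form of the mismatch between test error and reconstruction observed in \cite{DBZ}.

\section{Conclusions}

In this model, a pre-trained layer with a spread spectrum acts on LoRA as independent side information, on new and on reused data, with no stability condition. The description ends at ranks proportional to $D$. At the precision of the learning curve, it also needs a correction from $N'\asymp D^2$ onwards. Two questions remain open here: evaluating the decoupled minimum at $N'\asymp rD$, and proving that unconstrained pre-training always produces a spread spectrum.

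\appendix

\section{Derivation of the main results}\label{app:main}

\subsection{Preliminary estimates}

Besides standard tools \cite{V}, we use three published facts.
\begin{itemize}
\item The $D\times D$ matrices of rank at most $k$ and bounded Frobenius norm have an $\eta$-net of size $(C/\eta)^{CkD}$ \cite[Lemma 3.1]{CP}.
\item Let $Y_1,\dots,Y_n\in\R^d$ be independent, with $n\ge d$. Suppose that their one-dimensional marginals have sub-exponential norm at most $C$, and that $\max_\mu|Y_\mu|\le C\sqrt d$ with probability at least $1-e^{-\sqrt d}$. Then $\|n^{-1}\sum_\mu Y_\mu Y_\mu^\top\|_\op\le C'$ with probability at least $1-2e^{-c\sqrt d}$ \cite[Theorem 1]{ALPT}.
\item Hoeffding's inequality and the matrix Bernstein inequality remain valid for sampling without replacement \cite{GN}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $X_1,\dots,X_n$ be independent Gaussian sequences, with $n$ polynomially bounded.
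\begin{itemize}
\item[(a)] $|Z_X(A)|$ has sub-exponential norm at most $C\|A\|_F$. For symmetric $A,A'$, we have $\E\langle Z_X(A),Z_X(A')\rangle=c_T\langle A,A'\rangle$.
\item[(b)] If $n\ge cD^2$, then w.h.p.\ $n^{-1}\sum_\mu|Z_\mu(A)|^2\le C\|A\|_F^2$ for all $A$.
\item[(c)] For $1\le k\le D$, w.h.p., for all $A$ of rank at most $k$ and all non-empty $I\subset[n]$,
\[
\sum_{\mu\in I}|Z_\mu(A)|\le C\big(kD+|I|\log(en/|I|)\big)\|A\|_F .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the Hanson--Wright inequality and Wick's formula. For (b), let $x_a$ be the rows of $X$. Apply the second fact to $x_ax_b^\top-\delta_{ab}I_D\in\R^{D^2}$ for each pair $(a,b)$, adding samples if $n<D^2$.

For (c), fix $I$ and $A$ with $\|A\|_F=1$. By (a), the sum exceeds $C|I|+t$ with probability at most $e^{-ct}$. Take a union bound over $I$ and over a $\frac14$-net. The difference between $A$ and its nearest net point is a sum of two orthogonal matrices of rank at most $k$, whose norms add up to at most $\sqrt2/4$. The bound therefore extends from the net to all $A$.
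\end{proof}

\subsection{The near-minimizers of pre-training have small entropy}

Let $d_N(B,B')^2=N^{-1}\sum_\mu|Z_\mu(B-B')|^2$. By Lemma~\ref{lem:basic}(b), w.h.p.\ $d_N(B,B')\le C\|B-B'\|_F$.

\begin{lemma}\label{lem:entropy}
Let $\delta\to0$ be deterministic and fix $\eta,\gamma>0$. Then w.h.p.\ every subset of $\mathcal N_\delta$ that is $\eta$-separated for $d_N$ has at most $e^{\gamma N}$ elements.
\end{lemma}

\begin{proof}
For linear $\sigma$ the set $\mathcal B$ is convex, since $P\ge D$, and
\[
F\Big(\frac{B+B'}2\Big)=\frac{F(B)+F(B')}2-\frac{d_N(B,B')^2}{4T^2}.
\]
So $\mathcal N_\delta$ has diameter at most $2T\sqrt\delta$, and we are done.

Let $\sigma$ be the softmax. Then $\ell$ and its first two derivatives are bounded. It suffices to cover $\mathcal N_\delta$ by $e^{\gamma N}$ Frobenius balls of radius $2\eta$, for arbitrary $\eta,\gamma$. We may assume $\delta\ge N^{-1/4}$. Let $g_\mu(B)$ and $g^*_\mu(B)$ be the two gradients of $\ell$, on the space of symmetric matrices, at $(Z_\mu(B),z_\mu^*)$. Put
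\[
G_\mu(B)=g_\mu(B)X_\mu B+g^*_\mu(B)X_\mu B^*\in\R^{T\times D}.
\]

\emph{Step 1: a Gram identity.} For symmetric $g,g'$ and $B,B'\in\mathcal B\cup\{B^*\}$,
\[
\langle gX_\mu B,\,g'X_\mu B'\rangle=\langle g,g'\rangle\langle B,B'\rangle+\tr\big(g\,Z_\mu(BB')\,g'\big).
\]
We have $\|BB'\|_F\le K\varepsilon$. If $g,g'$ are bounded, possibly depending on $\mu$, Lemma~\ref{lem:basic}(b) shows that the last term averages to $O(\varepsilon)$, uniformly. Up to this error, $G_\mu(B)$ has the same averaged inner products as $g_\mu(B)\otimes B+g^*_\mu(B)\otimes B^*$. Hence $N^{-1}\sum_\mu\|G_\mu(B)\|_F^2\le C$. Projecting the second tensor factor away from $B'$ and $B^*$ also gives
\begin{equation}\label{eq:gram}
\frac1N\sum_\mu\|G_\mu(B)-G_\mu(B')\|_F^2\ \ge\ \operatorname{dist}\big(B,\operatorname{span}(B',B^*)\big)^2\,\frac1N\sum_\mu|g_\mu(B)|^2-C\varepsilon .
\end{equation}

\emph{Step 2: the gradients have small Gaussian width.} Let $\tilde X_\mu$ be independent copies of the $X_\mu$, and let $t=\sqrt\delta$. Let $F^t$ be the objective built from $X^t_\mu=\sqrt{1-t^2}X_\mu+t\tilde X_\mu$, with the same $\xi_\mu$ and $B^*$. It has the same law as $F$. Replacing one sample changes $\min_{\mathcal B}F$ by at most $C/N$, so this minimum has variance $O(1/N)$. Thus w.h.p.\ $\min F^t\ge\min F-\delta$. Next,
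\[
Z_{X^t}(B)=(1-t^2)Z_X(B)+t^2Z_{\tilde X}(B)+t\sqrt{1-t^2}\,\big(XB\tilde X^\top+\tilde XBX^\top\big).
\]
All the matrices on the right are blocks of $Z$ for the sequence of $2T$ tokens $(X,\tilde X)$. By Lemma~\ref{lem:basic}(b), their mean squares are bounded, uniformly on $\mathcal B\cup\{B^*\}$. Taylor's formula gives w.h.p., for all $B\in\mathcal B$,
\[
F^t(B)\le F(B)+\frac{2t}N\sum_\mu\langle G_\mu(B),\tilde X_\mu\rangle+Ct^2 .
\]
It follows that w.h.p.
\[
Y:=\sup_{B\in\mathcal N_\delta}\ -\frac1N\sum_\mu\langle G_\mu(B),\tilde X_\mu\rangle\le\frac{2\delta+Ct^2}{2t}\le C\sqrt\delta .
\]
Given $\mathcal S$, $Y$ is the supremum of a centered Gaussian process whose variances are at most $C/N$, by Step 1. Its conditional mean is within $C/\sqrt N$ of its conditional median. So w.h.p.\ $\E[Y\mid\mathcal S]\le C\sqrt\delta$. Suppose now that $B_1,\dots,B_J\in\mathcal N_\delta$ are such that the left side of \eqref{eq:gram} is at least $s^2$ for all pairs. Sudakov's inequality gives $cs\sqrt{(\log J)/N}\le C\sqrt\delta$, that is,
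\begin{equation}\label{eq:sud}
\log J\le CN\delta/s^2 .
\end{equation}

\emph{Step 3: weight decay keeps the gradients away from zero.} If $B\in\mathcal N_\delta$, then $(1-t)B\in\mathcal B$, and
\[
-\delta\le F((1-t)B)-F(B)\le-t\Big(\lambda_D\tau(B)+\frac1N\sum_\mu\langle g_\mu(B),Z_\mu(B)\rangle\Big)+Ct^2 .
\]
Recall that $\lambda_D\to\lambda\sqrt\kappa/\alpha>0$. By Cauchy--Schwarz, for fixed $\theta>0$ and large $D$,
\begin{equation}\label{eq:glow}
\tau(B)>\theta\quad\Longrightarrow\quad\frac1N\sum_\mu|g_\mu(B)|^2\ge c\theta^2 .
\end{equation}

\emph{Step 4: covering.} Suppose first that $\tau(B)\le\theta$. Discard the eigenvalues of $B$ below $\eta^2/(\theta\sqrt D)$. This changes $B$ by at most $\eta$ in Frobenius norm and leaves rank at most $\theta^2D/\eta^2$. Such matrices are covered by $\exp(C\theta^2\eta^{-2}D^2\log(C/\eta))$ balls of radius $2\eta$. Choose $\theta$ so that this number is at most $e^{\gamma N/2}$.

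Among the $B\in\mathcal N_\delta$ with $\tau(B)>\theta$, pick $B_1,B_2,\dots$ for as long as possible, subject to
\[
\operatorname{dist}\big(B_j,\operatorname{span}(B_i,B^*)\big)>\eta\quad\text{for all }i<j .
\]
By \eqref{eq:gram} and \eqref{eq:glow}, we can apply \eqref{eq:sud} with $s^2=c\theta^2\eta^2/2$. The procedure therefore stops after $e^{o(N)}$ steps. Every remaining $B$ is within $\eta$ of a disc of radius $K$ in one of the spaces $\operatorname{span}(B_i,B^*)$. Each disc is covered by $(C/\eta)^2$ balls of radius $\eta$, which completes the covering.
\end{proof}

\subsection{Proof of Result~\ref{res:indep}}

Assume that $f$ is $1$-Lipschitz and $|f|\le1$. Given $A_1,\dots,A_k$, let $\Pi$ be the orthogonal projector onto the complement of all their row and column spaces. Its kernel has dimension at most $2kr$. The $Z_X(A_j)$ are functions of $X(I-\Pi)$. For any $B$, $Z_X(\Pi B\Pi)$ is a function of $X\Pi$, which is independent of $X(I-\Pi)$. Moreover $\Pi\mathcal B\Pi\subset\mathcal B$, and for $B\in\mathcal B\cup\{B^*\}$,
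\begin{equation}\label{eq:compress}
\|B-\Pi B\Pi\|_F\le2\sqrt{2kr}\,\varepsilon=:\omega\to0 .
\end{equation}
For $B\in\Pi\mathcal B\Pi$, define the compressed field $\zeta^\Pi(B)=\big(Z_X(\Pi B^*\Pi)+\xi,\ Z_X(B)\big)$.

\emph{Fresh samples.} By Lemma~\ref{lem:basic}(a), $\E_0|\zeta-\zeta^\Pi(\Pi\hat B\Pi)|\le C\omega$. The compressed field is independent of the $Z_X(A_j)$. Hence, with an error $O(\omega)$ uniform in the $A_j$, we may replace $\zeta$ by an independent copy. A linear combination of the entries of $(Z_X(B^*),Z_X(\hat B))$ is a centered Gaussian quadratic form, with bounded Frobenius norm and operator norm $O(\varepsilon)$. Its cumulants of order at least three tend to zero. By Wick's formula, $\zeta$ has the covariance of $\mathcal Q$. The bounded-Lipschitz distance between its law and $\mathcal Q$ thus tends to zero.

\emph{Reused samples.} Fix $\eta>0$. Since $r=o(D)$, the set $\mathcal A_r^k$ has a deterministic $\eta$-net $\mathcal T$ of size $e^{o(N)}$. By Lemma~\ref{lem:basic}(a,b), both expectations are w.h.p.\ $C$-Lipschitz in $(A_1,\dots,A_k)$. It is enough to treat the points of $\mathcal T$.

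Fix one such point, with its projector $\Pi$. Let $F^\Pi$ be the objective on $\Pi\mathcal B\Pi$ obtained by replacing $B^*$ with $\Pi B^*\Pi$. It is a function of $\mathcal S^\Pi=(X_\mu\Pi,\xi_\mu)_\mu$. Work on the event that Lemma~\ref{lem:basic}(b) holds and $N^{-1}\sum_\mu|\xi_\mu|^2\le C$. This event does not depend on $\Pi$. On it, \eqref{eq:compress} and $|\tau(B)|\le\|B\|_F$ give
\[
|F^\Pi(\Pi B\Pi)-F(B)|\le\omega':=C\omega\qquad\text{for all }B\in\mathcal B .
\]
Let $\mathcal N^\Pi$ be the set of $(\delta+2\omega')$-near-minimizers of $F^\Pi$. Then
\begin{equation}\label{eq:sandwich}
\Pi\mathcal N_\delta\Pi\subset\mathcal N^\Pi\subset\mathcal N_{\delta+4\omega'} .
\end{equation}
On $\Pi\mathcal B\Pi$, the distance $d_N$ depends only on $\mathcal S^\Pi$. We can therefore choose a maximal $\eta$-separated subset $\Gamma^\Pi\subset\mathcal N^\Pi$ as a function of $\mathcal S^\Pi$. By \eqref{eq:sandwich} and Lemma~\ref{lem:entropy}, w.h.p.\ $|\Gamma^\Pi|\le e^{\eta^2N/4}$ for all points of $\mathcal T$ simultaneously.

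Now condition on $\mathcal S^\Pi$. For $B\in\Gamma^\Pi$, the $N$ variables $f(\zeta_\mu^\Pi(B),Z_\mu(A_1),\dots,Z_\mu(A_k))$ are independent. Their means are obtained by evaluating the $Z(A_j)$ on a fresh sequence. Consider the event that $|\Gamma^\Pi|\le e^{\eta^2N/4}$ and that, for some $B\in\Gamma^\Pi$, the average of these variables deviates from its mean by more than $\eta$. By Hoeffding's inequality its probability is at most
\[
2e^{\eta^2N/4}e^{-\eta^2N/2}=2e^{-\eta^2N/4}.
\]
This survives a union bound over $\mathcal T$.

Finally, by \eqref{eq:sandwich}, $\Pi\hat B\Pi$ is within $d_N$-distance $\eta$ of some $B\in\Gamma^\Pi$. For this $B$,
\[
\frac1N\sum_\mu|\zeta_\mu-\zeta^\Pi_\mu(B)|\le\eta+C\omega .
\]
Replacing $\zeta_\mu^\Pi(B)$ by $\zeta_\mu$, both in the average and in its mean, shows that w.h.p.\ the supremum in Result~\ref{res:indep} is at most $C\eta$. \qed

\subsection{Proof of Results~\ref{res:red}(a) and~\ref{res:order}}\label{app:lind}

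Let $n=N'\ge crD$. Let $\Lambda$ be any Lipschitz function with values in $[0,1]$; the softmax loss is one after rescaling. The argument applies to either pre-training activation. Unconditionally, the fine-tuning sequences are i.i.d.\ Gaussian for both values of $\ee$. By Lemma~\ref{lem:basic}(c) with $I=[n]$, the functions $\mathcal L'$ and $\bar{\mathcal L}'$ are w.h.p.\ $C$-Lipschitz on $\mathcal A_r$. Let $\Gamma$ be an $\eta$-net of $\mathcal A_r$ with $\log|\Gamma|\le C_\eta rD$. Passing to subsequences, we distinguish two cases.

\emph{Case $n/(rD)\to\infty$.} Given $\mathcal F$, Hoeffding's inequality and a union bound give $\max_\Gamma|\mathcal L'-\E_\ee\Lambda|\to0$. By Result~\ref{res:indep} and the Lipschitz bound, $\sup_{\mathcal A_r}|\mathcal L'-\bar\E_\ee\Lambda|\to0$. The same holds for $\bar{\mathcal L}'$, which proves \eqref{eq:red} in this case.

At rank one, $Z_X(ww^\top/D)=\chi\chi^\top-qI_T$ with $\chi=Xw/\sqrt D$, and $|w^*|^2/D\to1$. So the penalized objective differs from the continuous function $\phi(m,q)$ by $o_P(1)$, uniformly. Compactness gives Result~\ref{res:order}.

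\emph{Case $n\asymp rD$.} Partition $\mathcal A_r$ into cells of radius $\eta$ around the points of $\Gamma$. For $A\in\Gamma$, let $p_\Gamma(A)$ be the infimum of $p$ on its cell. Replacing $(\mathcal A_r,p)$ by $(\Gamma,p_\Gamma)$ changes both minima by at most $C\eta$.

Here $n/N\to0$. If $\ee=1$, couple the random subset with $n$ independent uniform draws from $\mathcal S$, so that on average at most $n^2/N=o(n)$ positions differ. This changes $\mathcal L'$ uniformly by $o_P(1)$. We may thus assume that the samples are i.i.d.\ given $\mathcal F$. The soft minimum
\[
\Phi=-\frac1{\beta n}\log\sum_{A\in\Gamma}e^{-\beta n(\mathcal L'(A)+p_\Gamma(A))}
\]
is within $C_\eta/\beta$ of the minimum. Replace true samples by decoupled ones, one at a time. At each step,
\[
\Phi=\Phi^--\frac1{\beta n}\log\langle e^{-\beta\Lambda}\rangle ,
\]
where $\Lambda$ is the loss of the sample being replaced. Given $\mathcal F$, neither $\Phi^-$ nor the Gibbs average $\langle\cdot\rangle$ on $\Gamma$ depends on that sample.

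Approximate $\log$ on $[e^{-\beta},1]$ by a polynomial, within $\eta$. The power $\langle e^{-\beta\Lambda}\rangle^j$ is an average over $(A_1,\dots,A_j)\in\Gamma^j$ of a fixed bounded Lipschitz function of $(\zeta,Z_X(A^*),Z_X(A_1),\dots,Z_X(A_j))$. By Result~\ref{res:indep}, each replacement changes $\E[\Phi\mid\mathcal F]$ by at most $(2\eta+o_P(1))/(\beta n)$, with the same $o_P(1)$ at every step. The total change is at most $(2\eta+o_P(1))/\beta$.

One sample changes $\Phi$ by at most $1/n$, so its conditional variance is at most $1/n$ in both models. Let $D\to\infty$, then $\beta\to\infty$, then $\eta\to0$. This proves \eqref{eq:red}. The statement on the test error is Result~\ref{res:indep} with $\ee=0$. \qed

\subsection{Proof of Result~\ref{res:red}(b)}\label{app:linear}

We use a leave-one-out observation. If $x$ minimizes $U+V$ and $x'$ minimizes $U$, adding the two optimality inequalities gives $V(x)\le V(x')$.

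Apply this to pre-training, with $V$ the loss of sample $\mu$. It gives $|h_\mu|\le|Z_\mu(B^{(\mu)}-B^*)-\xi_\mu|$, where $B^{(\mu)}\in\mathcal B$ is independent of that sample. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:h}
\frac1N\sum_\mu|h_\mu|^4=O_P(1),\qquad\text{and w.h.p.}\quad\max_\mu|h_\mu|\le C\log D .
\end{equation}
The same bounds hold for the residuals $h=z-z^*$ of fresh samples.

Now $\Lambda=T^{-2}|h+a-a^*|^2$. The truncation $\Lambda_R=R\Lambda/(R+\Lambda)$ is bounded and Lipschitz, so Appendix~\ref{app:lind} proves \eqref{eq:red} for it. It is strictly increasing in $\Lambda$, and $0\le\Lambda-\Lambda_R\le\Lambda^2/R$. Let $A^{(\mu)}$ minimize the truncated objective without sample $\mu$. By the observation, the untruncated loss of sample $\mu$ at the truncated minimizer is at most its loss at $A^{(\mu)}$. The truncated and untruncated minima therefore differ by at most
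\begin{equation}\label{eq:trunc}
\frac C{Rn}\sum_{\mu=1}^n\Big(|h'_\mu|^4+\big|Z_{X'_\mu}(A^{(\mu)}-A^*)\big|^4\Big).
\end{equation}
We show that this is $O_P(1/R)$, uniformly in $R$. The first terms are handled by \eqref{eq:h}. For $\ee=0$, and in the decoupled model, $X'_\mu$ is independent of $A^{(\mu)}-A^*$ and Lemma~\ref{lem:basic}(a) applies.

For $\ee=1$, condition on $\mathcal F$ and on the other selected indices. Then sample $\mu$ is uniform among at least $N/2$ elements of $\mathcal S$. Apply Lemma~\ref{lem:basic}(c) to $\mathcal S$. W.h.p., for every $E$ of rank at most $2r$ and norm at most $2K$, the $j$-th largest of the $N$ values $|Z_\nu(E)|$ is at most $C(D/j+\log(eN/j))$. Take $j_0=D^{3/4}$. The probability that some selected sample is among the $j_0$ largest for its own matrix $A^{(\mu)}-A^*$ is at most $2nj_0/N\to0$. The other positions contribute to the conditional mean at most
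\[
\frac CN\sum_{j_0<j\le N}\Big(\frac Dj+\log\frac{eN}j\Big)^4\le C\Big(\frac{D^2}{j_0^3}+1\Big)\le C .
\]
Letting $R\to\infty$ proves \eqref{eq:red}. The test error follows from Result~\ref{res:indep} with the same truncation, since $\E_0\Lambda^2$ and $\bar\E_0\Lambda^2$ are bounded. \qed

\subsection{Proof of Result~\ref{res:sharp}}

Let $A$ be the best approximation of $B^*$ of rank $\lceil\rho D\rceil$. W.h.p.\ we have
\[
\langle A,B^*\rangle=\|A\|_F^2\ge\rho\|B^*\|_F^2\ge\rho,\qquad\|A\|_\op=O(D^{-1/2}).
\]
By the cumulant argument above, $(z^*_{11},Z_X(A)_{11})$ is asymptotically a centered Gaussian pair. Its variances $s_1,s_2$ are bounded, and its covariance is $s=2\langle A,B^*\rangle\ge2\rho$. Hence
\[
\E_0f=e^{-(s_1+s_2)/2}\sinh s+o(1)\ge c>0,\qquad\bar\E_0f=0 .
\]
The function $f$ does not involve $\hat B$, so the law of large numbers gives the same values for $\ee=1$, up to $o_P(1)$. For the last claim, take $p$ finite only at $A$. \qed

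\section{Derivation of the learning curve}\label{app:curve}

We prove Result~\ref{res:curve}. Put $n=N'$, $s^2=D/n+1/D$, $u=w/\sqrt D$ and $u^*=w^*/\sqrt D$.

For both values of $\ee$, we view the fine-tuning set as a uniform $n$-subset $I$ of a pool of $\tilde N$ samples. The pool is $\mathcal S$ if $\ee=1$. It consists of $\tilde N=nD^3$ fresh samples if $\ee=0$. So $\pi:=n/\tilde N=\ee N'/N+o(1)$. Define
\[
H_\mu=\frac{X_\mu^\top h_\mu X_\mu-(\tr h_\mu)I_D}{c_T},\qquad\text{so that}\qquad\langle h_\mu,Z_\mu(E)\rangle=c_T\langle H_\mu,E\rangle .
\]
Let $\bar H$ be the average of the $H_\mu$ over the pool, and $H$ their average over $I$. These matrices are independent of $u^*$. Up to an additive constant and a positive factor, the objective is
\begin{equation}\label{eq:J}
J(u)=\frac1{c_Tn}\sum_{\mu\in I}|Z_\mu(E)|^2+2\langle H',E\rangle,\qquad E=uu^\top-u^*u^{*\top},\qquad H'=H+\frac{T^2\lambda'D}{2c_Tn}I_D .
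\end{equation}
W.h.p., uniformly over the pool, $|h_\mu|\le C\log D$ and $X_\mu X_\mu^\top=D(I_T+o(1))$. Also, the averages of $X_\mu^\top X_\mu$ over the pool and over $I$ have bounded operator norm.

\subsection{The effective perturbation}

\begin{lemma}\label{lem:H}
We have $\|H'\|_\op=o_P(1)$, $\|H'\|_F^2=O_P(Ds^2)$, and
\[
\|H^\circ\|_F^2=(1-\pi)\frac{D^2\Delta_\ee}{c_Tn}+\Theta_\ee+o_P(Ds^2).
\]
\end{lemma}

\begin{proof}
\emph{The pool average.} We claim that
\[
\|\bar H\|_\op=o_P(1),\qquad\|\bar H\|_F=O_P(1),\qquad\|\bar H^\circ\|_F^2=\Theta_\ee+o_P(1).
\]
If $\ee=0$, Lemma~\ref{lem:basic}(a) gives $\E_0H_\mu=\hat B-B^*$. The mean square Frobenius distance from $\bar H$ to this matrix is $O(D^2/\tilde N)=o(1)$, and the claim follows.

If $\ee=1$, the last assertion is the definition of $\Theta_1$. The second follows from Lemma~\ref{lem:basic}(b), \eqref{eq:h} and Cauchy--Schwarz. For the first, note that $c_T\,v^\top\bar Hv=\E_1\langle h,a\rangle$ with $a=Z_X(vv^\top)$, whereas $\bar\E_1\langle h,a\rangle=0$. Project $h$ onto the ball of radius $R$, and $a$ onto the ball of radius $R^2$. This makes $\langle h,a\rangle$ bounded and Lipschitz, and changes it by at most $(|h|^2|a|+|a|^2)/R$. Under both expectations the change is $O_P(1/R)$, uniformly over unit vectors $v$. Apply Result~\ref{res:indep} and let $R\to\infty$.

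\emph{Operator norm.} We have $\|H_\mu\|_\op\le CD\log D$, and the pool average of $H_\mu^2$ has norm at most $CD\log^2D$. The matrix Bernstein inequality gives w.h.p.
\[
\|H-\bar H\|_\op\le C\sqrt{D\log^3D/n}+CD\log^2D/n\to0 .
\]
The ridge term in $H'$ has operator norm $O(D/n)$ and squared Frobenius norm $o(D^2/n)$.

\emph{Frobenius norm.} Since $X_\mu X_\mu^\top=D(I_T+o(1))$, both $\|H_\mu\|_F^2$ and $\|H_\mu^\circ\|_F^2$ equal $(1+o(1))D^2|h_\mu|^2/c_T^2$. The pool average of $|h_\mu|^2$ is $c_T\Delta_\ee+o_P(1)$. Taking the mean over $I$ gives $\|H-\bar H\|_F^2=O_P(D^2/n)$, which proves the second assertion of the lemma.

Let $Y_\mu=H_\mu^\circ-\bar H^\circ$. These matrices sum to zero, and the pool average of $\|Y_\mu\|_F^2$ is $D^2(\Delta_\ee/c_T+o_P(1))$. Moreover $\|Y_\mu\|_F\le CD\log D$, and Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:frame}
\sum_\mu\langle Y_\mu,E\rangle^2\le C\tilde N\log^2D\,\|E\|_F^2\qquad\text{for all }E .
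\end{equation}
Order the pool at random, so that $I$ consists of the first $n$ elements. Let $b_\mu$ indicate the first $\mathrm{Binomial}(\tilde N,\pi)$ elements. The $b_\mu$ are independent Bernoulli variables. The two sets differ by a uniform subset of mean size at most $\sqrt n$. Hence
\[
Y=\frac1n\sum_\mu(b_\mu-\pi)Y_\mu\qquad\text{satisfies}\qquad\|H^\circ-\bar H^\circ-Y\|_F^2=O_P(D^2n^{-3/2})=o_P(D^2/n).
\]
Given the pool, $\|Y\|_F^2$ has mean $(1-\pi)(D^2/n)(\Delta_\ee/c_T+o_P(1))$. By \eqref{eq:frame}, its variance is at most
\[
\frac1{n^4}\Big(\pi\sum_\mu\|Y_\mu\|_F^4+2\pi^2\sum_{\mu,\nu}\langle Y_\mu,Y_\nu\rangle^2\Big)\le C\Big(\frac{D^2}n\Big)^2\Big(\frac1n+\frac1{D^2}\Big)\log^4D=o\big((D^2/n)^2\big).
\]
Again by \eqref{eq:frame}, $\langle Y,\bar H^\circ\rangle$ is centered with variance $O_P(\log^2D/n)$. Expanding $\|\bar H^\circ+Y\|_F^2$ completes the proof.
\end{proof}

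\subsection{Linearization around the target}

Write $v=u-u^*$, so that $E=E_1(v)+vv^\top$ with $E_1(v)=u^*v^\top+vu^{*\top}$. Let $\bar u=u^*/|u^*|$ and $b=H'u^*$. We have $|u^*|\to1$, and $|b|=O_P(s)$ by Lemma~\ref{lem:H}. The quadratic form
\[
J_0(v)=2|v|^2+2\langle\bar u,v\rangle^2+4\langle b,v\rangle
\]
is minimized at $v_0=-b+\frac12\langle b,\bar u\rangle\bar u$, and $J_0(v)\ge J_0(v_0)+2|v-v_0|^2$.

\emph{Lower bound.} Uniformly over symmetric $E$ of rank at most two,
\[
\frac1{c_Tn}\sum_{\mu\in I}|Z_\mu(E)|^2\ge(1-o_P(1))\|E\|_F^2 .
\]
To see this, take $\|E\|_F=1$. The function $\min(|Z_X(E)|,R)^2$ has mean at least $c_T-C/R^2$. Its empirical mean converges uniformly, by a net, Hoeffding's inequality and Lemma~\ref{lem:basic}(c). Then let $R\to\infty$.

The minimizer $\hat u$ satisfies $J(\hat u)\le J(u^*)=0$. Its matrix $E$ therefore has $\|E\|_F\le C\|H'\|_\op=o_P(1)$. Choose the sign of $\hat u$ so that $\langle\hat u,u^*\rangle\ge0$, and put $\hat v=\hat u-u^*$. Since $\|E\|_F^2\ge\frac12|\hat v|^2|\hat u+u^*|^2$, we get $|\hat v|=o_P(1)$. Expanding \eqref{eq:J} now gives
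\begin{equation}\label{eq:low}
J(\hat u)\ge J_0(\hat v)-o_P(1)|\hat v|^2 .
\end{equation}

\emph{Upper bound.} Given $u^*$, the linear maps $V_\mu:v\mapsto Z_\mu(E_1(v))$, $\mu\in I$, are i.i.d. W.h.p.\ they all have squared norm at most $CD\log D$. Truncate at this level, which can only decrease $\E V_\mu^\top V_\mu$, and apply the matrix Bernstein inequality. Uniformly in $v$,
\[
\frac1{c_Tn}\sum_{\mu\in I}|Z_\mu(E_1(v))|^2\le\|E_1(v)\|_F^2+o_P(1)|v|^2 .
\]
For the remaining part of $E$, use $|Z_\mu(v_0v_0^\top)|^2\le2|X_\mu v_0|^4+2T|v_0|^4$. Given the pool and $I$, the vector $X_\mu b$ is Gaussian in $u^*$, so
\[
\E_{u^*}\frac1n\sum_{\mu\in I}|X_\mu b|^4\le\frac3n\sum_{\mu\in I}\frac{\|X_\mu H'\|_F^4}{D^2}\le C\|H'\|_\op^2\frac{\|H'\|_F^2}D=o_P(s^2).
\]
The other component of $v_0$ contributes $C\langle b,\bar u\rangle^4\,n^{-1}\sum_{\mu\in I}|X_\mu\bar u|^4=O_P(s^4)$. Also $v_0^\top H'v_0=o_P(s^2)$. Therefore
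\begin{equation}\label{eq:up}
J(u^*+v_0)\le J_0(v_0)+o_P(s^2).
\end{equation}

\emph{Conclusion.} By \eqref{eq:low} and \eqref{eq:up}, $2|\hat v-v_0|^2\le o_P(1)|\hat v|^2+o_P(s^2)$. Hence $|\hat v-v_0|=o_P(s)$. Let $\perp$ denote projection orthogonal to $u^*$. Then
\[
1-o_w^2=\frac{|\hat v_\perp|^2}{|\hat u|^2}=|b_\perp|^2+o_P(s^2),\qquad|b_\perp|^2=|H^\circ u^*|^2-\frac{\langle u^*,H^\circ u^*\rangle^2}{|u^*|^2}.
\]
Recall that $u^*\sim\mathcal N(0,I_D/D)$ is independent of $H$. The term $|H^\circ u^*|^2$ has mean $\|H^\circ\|_F^2/D$, and variance at most $2\|H^\circ\|_\op^2\|H^\circ\|_F^2/D^2=o_P(s^4)$. The variable $\langle u^*,H^\circ u^*\rangle$ is centered, with variance $O_P(s^2/D)$. Thus
\[
1-o_w^2=\frac{\|H^\circ\|_F^2}D+o_P(s^2),
\]
and Lemma~\ref{lem:H} gives \eqref{eq:curve}. \qed

\end{document}
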